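# Sparse Voting with Proportional Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When voters score few alternatives, each on a personal scale, their ballots must be calibrated against one another. A ballot can then move alternatives that it does not mention. We ask how large this *spillover* has to be in the robust sparse voting model of Allouah, Guerraoui, Hoang and Villemaud, where a rule must recover unanimous preferences from pairwise comparable ballots.

Spillover is unavoidable: with at least seven alternatives, every such rule lets some voter change the order of two alternatives without scoring either. It can nevertheless be kept proportional to participation. We give a polynomial-time rule under which a ballot with $k$ scores changes the whole output by at most $Lk$ in $\ell_1$-norm. The rule recovers a unanimous preference $\theta$ from $O(\kappa(\theta)/L)$ votes per alternative, for an explicit condition number $\kappa$. This is locally optimal up to a constant factor at every preference on at least five alternatives, except those in which all alternatives but one are tied. We also show that the proposed differentially private version of the Mehestan rule fails its stated guarantee beyond 30 alternatives, and we give a valid replacement.

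## 1 INTRODUCTION

Platforms that rank videos, products or papers collect scores that are sparse and expressed on different scales. Allouah, Guerraoui, Hoang and Villemaud [1] identified two requirements for aggregating such scores. *Sparse unanimity* asks that a preference shared by all voters be recovered exactly, given enough votes on pairwise comparable ballots. *Lipschitz resilience* asks that no voter move any one output score by more than $L$. Their rule, Mehestan, achieves both by rescaling each ballot with the help of the others.

Lipschitz resilience treats the alternatives one at a time, which leaves two issues open.

**Spillover.** Collaborative rescaling lets a ballot act on alternatives absent from it. A voter who rates two videos may thereby alter the score of every other video. It is natural to ask whether a better rule could prevent this.

**Total influence.** With $A$ alternatives, Lipschitz resilience permits a total displacement of $LA$, however short the ballot. An attacker who pays per review then gets a return that grows with the catalogue. Total displacement is also the quantity that determines the noise in the Laplace mechanism for differential privacy.

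We therefore ask: *can a voter's total influence be proportional to the number of alternatives they score, and how many votes does this require?*

### 1.1 Contributions

- We prove that for $A\ge7$, no sparsely unanimous rule makes the order of two alternatives independent of the voters who scored neither (Theorem 1). For such $A$, this strengthens the impossibility theorem of [1] and removes all of its regularity assumptions. We also bound the necessary spillover from below.

- We show that under Mehestan, a ballot with two scores can move each of the other $A-2$ alternatives by $L/28$ (Proposition 1).

- We introduce a primitive that chooses a common scale while keeping the output stable in $\ell_1$ (Theorem 2). From it we build a rule, Althing, under which a ballot of length $k$ has total influence at most $Lk$ on every profile. Althing recovers a unanimous $\theta$ from comparable ballots once each alternative has $56\kappa(\theta)/L$ votes (Theorem 3). For evenly spaced preferences this is at most $112/L$, whereas the bound stated for Mehestan is $8(A-1)^2/L$.

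- We prove a matching local lower bound. Let $A\ge5$, and suppose no $A-1$ entries of $\theta$ are equal. Every rule with the same influence guarantee needs $\kappa(\theta)/(24L)$ votes for $\theta$, or for one of two modifications of $\theta$ whose condition numbers are no larger (Theorem 4).

### 1.2 Applications

Under Althing, fake accounts that submit $F$ scores in total can move at most $LF/\eta$ alternatives by $\eta$ or more, whatever the size of the catalogue. If ballots have at most $k$ scores, the output can be released with $\varepsilon$-differential privacy by adding noise of scale $kL/\varepsilon$ to each score (Corollary 2).

### 1.3 Structure of the Paper

Section 2 defines the problem and shows that spillover is unavoidable. Section 3 examines Mehestan and introduces our primitive. Section 4 presents Althing, and Section 5 proves its optimality. Section 6 discusses related work. Complete proofs are in Appendices A to F.

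## 2 PROPORTIONAL SPARSE VOTING

The alternatives are $[A]=\{1,\dots,A\}$, with $A\ge2$. A *ballot* $x$ assigns real scores to a nonempty set $A_x\subseteq[A]$, and its *length* is $|x|=|A_x|$. A *profile* $P=(x_n)$ is a finite family of ballots indexed by voters. We write $P+x$ for the profile with one more voter, who casts $x$. A *rule* $V$ maps every profile to a vector in $\mathbb R^A$.

This is the model of [1], with empty ballots treated as absent voters. A *preference* is a non-constant vector $\theta\in\mathbb R^A$, and its range is $D(\theta)=\max_a\theta_a-\min_a\theta_a$.

### 2.1 The Proportional Resilience Property

The *total influence* of $x$ on $P$ is $\|V(P+x)-V(P)\|_1$. Its *spillover* is the part that falls on unscored alternatives:
$$\sum_{a\notin A_x}|V_a(P+x)-V_a(P)|.$$

**Definition 1 (Proportional resilience).** A rule $V$ is *$L$-proportionally resilient* if, for every profile $P$ and ballot $x$,
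$$\|V(P+x)-V(P)\|_1\le L|x|.$$

**Interpretation.** Suppose an $L$-Lipschitz resilient rule had no spillover. A ballot would move $|x|$ scores by at most $L$ each. Definition 1 grants the same total budget and lets the rule spend some of it elsewhere.

### 2.2 The Recovery Property

A profile is *$\theta$-unanimous* if each ballot is a positive affine image of the restriction of $\theta$ to the alternatives it scores. It is *comparable* if any two ballots have two common alternatives that neither of them ties.

**Definition 2 (Recovery).** Let $N$ be a positive integer. A rule $V$ *recovers $\theta$ from $N$ votes* if the following holds. On every $\theta$-unanimous comparable profile in which each alternative is scored at least $N$ times,
$$V(P)=g\theta+c\mathbf 1\qquad\text{for some } c\in\mathbb R\text{ and } g\ge 1/D(\theta).$$

Asking that every preference be recovered from some number of votes combines two properties of [1]. *Sparse unanimity* is the requirement $g>0$. *Nontriviality* is the requirement that the output have range at least 1.

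### 2.3 Spillover Is Unavoidable

**Example.** Consider three ballots on seven alternatives.

| | $o$ | $q_0$ | $q_1$ | $q_2$ | $a_0$ | $a_1$ | $a_2$ |
|---|---|---|---|---|---|---|---|
| $x_0$ | 0 | 1 | 2 | | 3 | | |
| $x_1$ | 0 | | 1 | 2 | | 3 | |
| $x_2$ | 0 | 2 | | 1 | | | 3 |

The first two are consistent with one preference, in which $a_1$ is twice as far above $o$ as $a_0$ is. By symmetry, the other two pairs of ballots put $a_2$ above $a_1$ and $a_0$ above $a_2$. No output can follow all three comparisons.

Call a preference *evenly spaced* if it is a permutation of $(0,1,\dots,A-1)$.

**Theorem 1.** *Let $A\ge7$, and suppose $V$ recovers every evenly spaced preference from $N$ votes.*

1. *There are a profile $P$, a ballot $x$ with $|x|\le4$, and alternatives $a,b\notin A_x$ such that $V_a-V_b$ has different signs (in $\{-,0,+\}$) at $P$ and at $P+x$. This holds even without nontriviality.*
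2. *Some ballot of length at most 4 has spillover at least $1/(15N)$ on some profile.*

*Sketch of proof.* The output on the example violates one of the three comparisons. The profile can be made unanimous without touching any ballot that scores the two alternatives concerned. Doing this for about $A/4$ cycles at once gives the second claim. See Appendix A.

It is shown in [1] that individual normalization followed by coordinate-wise aggregation cannot be sparsely unanimous, under several symmetry, continuity and consistency assumptions. Such rules have no spillover. For $A\ge7$, Theorem 1 excludes all of them without those assumptions.

## 3 A ROBUST SCALING PRIMITIVE

### 3.1 The Total Influence of Mehestan

Mehestan exhausts, up to a constant factor, the total influence that Lipschitz resilience allows. The proof is in Appendix B.

**Proposition 1.** *Let $A\ge3$, $L>0$, and let $H\ge28/L$ be an integer. There are a profile of $H$ voters and a ballot of length 2 whose addition raises the $\mathrm{Mehestan}_L$ score of each of the other $A-2$ alternatives by $L/28$.*

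*Consequently, for $A>30$, adding independent Laplace noise of scale $L/\varepsilon$ to each score of $\mathrm{Mehestan}_L$ is not $\varepsilon$-differentially private.*

The second claim contradicts the privacy theorem in the appendix of [1], whose proof applies the Laplace mechanism to an $\ell_\infty$ sensitivity bound. It does not affect the main theorem of that paper.

### 3.2 Discounted Rescaling

The main difficulty is choosing the unit of the output. If it is set by the extreme scores, a few voters can shrink the entire output. If it is set by the bulk, the extremes may become too large for their few voters to support. Our primitive balances these two risks.

The input is a finite set of *items* $\omega$. Each has a gap $\delta_\omega\in\mathbb R$, a weight $p_\omega\ge0$ and a cap $K_\omega\ge0$. For a *gain* $g\ge0$, define
$$f_\omega(g)=p_\omega\min(g|\delta_\omega|,K_\omega),\qquad \Phi(g)=\sum_\omega f_\omega(g),$$
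$$\Psi(g)=\sum_{\omega:\,g|\delta_\omega|\le1}f_\omega(g)\;-\sum_{\omega:\,g|\delta_\omega|>1}p_\omega K_\omega .$$
Let $M=\max_{g\ge0}\Psi(g)$, and let $g^*$ be the least gain with $\Phi(g^*)=M$. The *discounted rescaling* of the input is the vector
$$\mathrm{DScale}=\big(\operatorname{sign}(\delta_\omega)\,f_\omega(g^*)\big)_\omega .$$

Informally, if the gaps exceeding $1/g$ were deleted, nontriviality would force a gain of at least $g$. The value $\Psi(g)$ is the output mass that this would force, discounted by the cost of the deletion. The primitive produces the largest such mass and no more.

**Theorem 2.** *$\mathrm{DScale}$ is well defined and has the following properties.*

1. *(Stability.) Take two inputs with the same gaps, and with weights and caps $(p,K)$ and $(p',K')$. Their outputs are at $\ell_1$-distance at most $3\sum_\omega e_\omega$, where*
$$e_\omega=\sup_{t\ge0}\big|p_\omega\min(t,K_\omega)-p'_\omega\min(t,K'_\omega)\big|.$$
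2. *(Exactness.) Let $\Delta=\max_\omega|\delta_\omega|$, and suppose $G=\sum_\omega p_\omega|\delta_\omega|>0$. Suppose all caps are at least $K\ge1$ and, for every $\sigma>0$,*
$$\sum_\omega p_\omega\min(|\delta_\omega|/\sigma,1)\le K\Big(\sum_{\omega:\,|\delta_\omega|>\sigma}p_\omega+G/\Delta\Big).\tag{1}$$
*Then the output is $(g^*p_\omega\delta_\omega)_\omega$, and $g^*\ge1/\Delta$.*

*Sketch of proof.* The gain $g^*$ may be very unstable, but the mass $M$ is stable. All the $f_\omega$ increase together, so the $\ell_1$-distance between the outputs at two gains equals the difference of their masses. Condition (1) keeps $M$ small enough that no gap is truncated. See Appendix C.

## 4 OUR ALGORITHM: ALTHING

### 4.1 Description of Althing

Althing is named after the Icelandic assembly. As in the appendix of [1], each voter $n$ may have a voting right $w_n>0$. All rights equal 1 unless stated otherwise. Put
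$$W_a=\sum_{n:\,a\in A_{x_n}}w_n,\qquad T=\sum_aW_a=\sum_n w_n|x_n|,\qquad \lambda=L/14 .$$
The rule $\mathrm{Althing}_L$ returns $0$ on the empty profile. Otherwise it runs steps 1 to 3 with each voter $r$ as the *reference*, and then runs step 4.

**1. Alignment.** Voter $n$ is *aligned* if $x_n$ and $x_r$ have common alternatives and both are non-constant on them. In that case, let $y_n$ be the unique positive affine image of $x_n$ that has the same minimum and maximum as $x_r$ on those alternatives.

**2. Gap collection.** Form one item $\omega=(a,n,b,m)$ whenever $n$ scored $a$ and $m$ scored $b$. We allow $a=b$ and $n=m$. Its gap is $\delta_\omega=y_{na}-y_{mb}$ if both voters are aligned, and $0$ otherwise. Its weight and cap are
$$p_\omega=\frac{w_nw_m}{A\,W_aW_b},\qquad K_\omega=\lambda\min(W_a,W_b).$$

**3. Rescaling.** Apply $\mathrm{DScale}$. Let $U^r_a$ be the sum of its outputs over the items whose first entry is $a$.

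**4. Averaging over references.** Return
$$\mathrm{Althing}_L(P)=\sum_r\frac{w_r|x_r|}{T}\,U^r .$$

### 4.2 Theoretical Guarantees

For a preference $\theta$, let $\mu$ be its $\lceil A/2\rceil$-th smallest entry, which we call its median. Let $u_a=|\theta_a-\mu|$ and $R=\max_a u_a$. The *condition number* of $\theta$ is
$$\kappa(\theta)=\max_{\sigma>0}\ \frac{\sum_a\min(u_a/\sigma,\,1)}{\#\{a:u_a>\sigma\}+\sum_a u_a/R}.\tag{2}$$
It is invariant under relabeling and under positive affine maps. It satisfies $1\le\kappa(\theta)\le AR/\sum_au_a\le A$, and it is at most 2 for evenly spaced preferences (Appendix F). It is large when a few outliers hide a much larger group of alternatives that differ among themselves.

**Theorem 3.** *Let $L>0$.*

1. *On any profile, adding a voter with ballot $x$ and right $w$ changes $\mathrm{Althing}_L$ by at most $Lw|x|$ in $\ell_1$-norm.*
2. *If a profile is $\theta$-unanimous and comparable, and $W_a\ge56\kappa(\theta)/L$ for all $a$, then $\mathrm{Althing}_L$ returns $g\theta+c\mathbf 1$ with $g\ge1/D(\theta)$.*

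*In particular, with unit rights, $\mathrm{Althing}_L$ is $L$-proportionally resilient and recovers every preference $\theta$ from $\lceil56\kappa(\theta)/L\rceil$ votes.*

*Sketch of proof.* For a fixed reference, a new ballot leaves the old gaps unchanged. It alters only the weights and caps of pairs that meet $A_x$, so stability applies. On a unanimous profile, the gaps are the differences $\theta_a-\theta_b$ up to a common factor, and (1) holds with $K=4\kappa(\theta)$. See Appendix D.

The rule needs no knowledge of $\theta$ or $\kappa(\theta)$. With $L=112/N$, it recovers evenly spaced preferences from $N$ votes, and ballots of length at most 4 have spillover at most $448/N$. The bound of Theorem 1 is thus tight up to a constant.

**Comparison with Mehestan.** Let $\bar s$ be the ratio of $D(\theta)$ to the smallest nonzero difference between entries of $\theta$. The threshold stated in [1] is $8\bar s^2/L$.

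**Corollary 1.** *With rights $w_n=1/|x_n|$, every voter has total influence at most $L$ under $\mathrm{Althing}_L$. In particular, the rule is $L$-Lipschitz resilient. It recovers every preference without ties from $\lceil300\,\bar s/L\rceil$ votes.*

Without ties we have $\bar s\ge A-1$. For $A\ge39$, the bound $300\bar s/L$ is therefore smaller than Mehestan's, although $L$ now limits the *sum* of all displacements.

**Differential privacy.** Neighboring profiles differ by the addition or removal of one voter.

**Corollary 2.** *Adding independent Laplace noise to each score of $\mathrm{Althing}_L$ is $\varepsilon$-differentially private in both of these cases:*

- *rights are $1$, ballots have length at most $k$, and the noise scale is $kL/\varepsilon$;*
- *rights are $1/|x_n|$, ballots are arbitrary, and the noise scale is $L/\varepsilon$.*

Both corollaries are proved in Appendix D. In the first case, set $L=56\kappa_0/N$ for a chosen bound $\kappa_0$. Every $\theta$ with $\kappa(\theta)\le\kappa_0$ is then recovered from $N$ votes, up to noise of scale $56\kappa_0k/(\varepsilon N)$ per score. This scale has no further dependence on $A$.

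**Complexity.** With $S$ scores in total, each reference generates $S^2$ items. The functions $\Phi$ and $\Psi$ are piecewise linear and can be processed by sorting their breakpoints. The cost is $O(A+S^2\log(2S))$ arithmetic operations per reference.

## 5 OPTIMALITY

### 5.1 A Lower Bound at Each Preference

A rule can always be tailored to a single preference. A lower bound at $\theta$ must therefore also involve some related preferences, and two are enough. *Clipping* $\theta$ at $\sigma>0$ means projecting every entry onto $[\mu-\sigma,\mu+\sigma]$.

**Theorem 4.** *Let $A\ge5$, and suppose no $A-1$ entries of $\theta$ are equal. There are a clipping $\theta'$ of $\theta$ and a vector $\theta''$ obtained by swapping two entries of $\theta$, with $\kappa(\theta')\le\kappa(\theta)=\kappa(\theta'')$, such that the following holds. If an $L$-proportionally resilient rule recovers $\theta$, $\theta'$ and $\theta''$ from $N$ votes, then*
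$$N\ge\frac{\kappa(\theta)}{24L}.$$

*Sketch of proof.* Few ballots need to change in order to swap an extreme alternative with another one, so the output scale at $\theta$ must be small. After clipping, nontriviality forces a large scale. The voters of the clipped alternatives must account for the difference. See Appendix E.

Althing recovers all three preferences from $\lceil56\kappa(\theta)/L\rceil$ votes. Moreover, consider any $L$-proportionally resilient rule with a vote threshold that is invariant under relabeling and does not increase under clipping. That threshold is at least $\kappa(\theta)/(24L)$ at every $\theta$ covered by the theorem. Since $\kappa$ has both properties, it determines the smallest such threshold up to a constant factor and rounding.

### 5.2 Examples

The following values are derived in Appendix F. In the last three rows, $A=2J+1$, the index $j$ runs from $1$ to $J$, and $\beta$ is fixed.

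| Preference | $\kappa(\theta)$ |
|---|---|
| evenly spaced | at most $2$ |
| $(1,2,\dots,A-1,A^2)$ | $\Theta(A)$ |
| $0$ and $\pm j^{-\beta}$, with $0<\beta<1$ | $\Theta(A^{\beta(1-\beta)})$ |
| $0$ and $\pm j^{-1}$ | $\Theta(\log A)$ |
| $0$ and $\pm j^{-\beta}$, with $\beta>1$ | $\Theta(1)$ |

A single outlier can multiply the required participation by a factor of order $A$. Heavier tails are not always harder, however. Among these power laws the worst is $\beta=1/2$, with $\kappa=\Theta(A^{1/4})$.

## 6 RELATED WORK

**Resilient scoring.** The model and the recovery requirement come from [1]. So do the ideas of aligning ballots on their overlaps and of letting a clipping radius grow with the number of votes. The Solidago pipeline [7] adapts Mehestan and proves an $\ell_1$ bound for its trust propagation step. Its score aggregation bounds concern one alternative at a time. Fageot et al. [6] bound the $\ell_2$ effect of editing ratings and comparisons in a Bayesian scoring model. We know of no earlier bound on total influence for a rule that exactly recovers affinely rescaled sparse ballots.

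**Social choice theory.** The closest analogue of Theorem 1 is due to Csató [2]. He proves that independence of irrelevant matches is incompatible with self-consistency for rankings based on paired comparisons. Our example is a Condorcet-type cycle produced by changes of scale. It needs only unanimity, and it also gives a quantitative bound.

**Lipschitz extensions and local optimality.** The maximization in $\mathrm{DScale}$ is inspired by McShane's extension formula [8]. That formula applies coordinate by coordinate to $\ell_\infty$-valued maps, but in $\ell_1$ this can lose a factor equal to the dimension. Raskhodnikova and Smith [9] and Cummings and Durfee [3] exhibit obstacles to lossless extension into $\ell_1$, and [9] constructs an efficient extension for degree lists of graphs. Our primitive avoids the dimension loss by reducing the choice of scale to one stable scalar along a monotone path. Theorem 4 follows the practice of proving optimality against a few nearby instances, as in Donoho and Liu [4].

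## 7 CONCLUSION

With seven or more alternatives, sparse unanimity forces voters to influence alternatives that they never scored. Their total influence can still be proportional to the length of their ballots, and the participation this requires is governed by $\kappa(\theta)$.

Three limitations remain. Recovery assumes pairwise comparability, as in [1]. For noisy or conflicting ballots, we prove stability but no accuracy guarantee. Finally, with unit rights we bound the displacement of a single score only by $L|x|$. Corollary 1 reduces this to $L$ at the cost of more votes, and we leave open whether both bounds can hold with $O(\kappa(\theta)/L)$ votes.

## Appendix A. Proof of Theorem 1: Spillover Is Unavoidable

Let $J=\lfloor(A-3)/4\rfloor\ge1$, so that $3J+4\le4J+3\le A\le4J+6$. Choose distinct alternatives $o$, $q_i$ and $a_{i,j}$, for $i\in\mathbb Z/3\mathbb Z$ and $1\le j\le J$. Call $\{a_{i,j}:j\le J\}$ *class $i$*. Let $x_{i,j}$ be the ballot
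$$o\mapsto0,\qquad q_i\mapsto1,\qquad q_{i+1}\mapsto2,\qquad a_{i,j}\mapsto2j+1 .$$
Let $P^*$ consist of $N$ copies of each $x_{i,j}$.

**Three unanimous profiles.** For each $i$, choose an evenly spaced preference $\theta^i$ with
$$o\mapsto0,\quad q_i\mapsto1,\quad q_{i+1}\mapsto2,\quad q_{i+2}\mapsto4,\quad a_{i,j}\mapsto2j+1,\quad a_{i+1,j}\mapsto4j+2 .$$
This is possible because these values are distinct integers between $0$ and $4J+2\le A-1$. The ballot $x_{i,j}$ is a restriction of $\theta^i$, and $x_{i+1,j}$ is a restriction of $\theta^i/2$.

Obtain $P^i$ from $P^*$ in two stages. First delete all copies of the ballots $x_{i+2,j}$. Then, for each of the $A-4-2J$ alternatives $c$ whose value was not prescribed above, add $N$ copies of the restriction of $\theta^i$ to $\{o,q_{i+1},c\}$.

The profile $P^i$ is $\theta^i$-unanimous and scores every alternative at least $N$ times. It is comparable because all its ballots separate $o$ from $q_{i+1}$. Hence $V(P^i)=g_i\theta^i+c_i\mathbf 1$ with $g_i>0$.

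The passage from $P^*$ to $P^i$ consists of $N(A-4-J)\le N(3J+2)$ additions or deletions. Each involves a ballot of length at most 4 that scores no alternative in class $i$ or class $i+1$.

**Part 1.** The three differences $V_{a_{i+1,1}}(P^*)-V_{a_{i,1}}(P^*)$ sum to zero, so one of them is nonpositive. For that $i$, the same difference at $P^i$ equals $3g_i>0$. Its sign therefore changes at some step of the passage.

**Part 2.** Define
$$G_i(P)=\sum_{j=1}^J\big(V_{a_{i+1,j}}(P)-V_{a_{i,j}}(P)\big).$$
Since $\sum_iG_i(P^*)=0$, some $i$ has $G_i(P^*)\le0$. Nontriviality gives $g_i\ge1/(A-1)$, so
$$G_i(P^i)=g_i\sum_{j=1}^J(2j+1)\ge\frac{J(J+2)}{4J+5}.$$
Each step changes $G_i$ by at most the spillover of the ballot involved. Some step thus has spillover at least
$$\frac{J(J+2)}{N(4J+5)(3J+2)}\ge\frac1{15N}.$$
The last inequality is equivalent to $(3J+10)(J-1)\ge0$. ∎

## Appendix B. Proof of Proposition 1: The Influence of Mehestan

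We recall the definitions from [1]. For real inputs $v_n$, the value $\mathrm{QrMed}_\ell$ minimizes $z^2/(2\ell)+\sum_n|z-v_n|$ over $z$. For $h$ inputs, $\mathrm{LrMean}_\ell$ is their mean after clipping to radius $\ell h/4$ around $\mathrm{QrMed}_{\ell/4}$. The rule $\mathrm{Mehestan}_L$ proceeds as follows.

1. It min–max normalizes each ballot.
2. It multiplies ballot $n$ by $s_n=1+\mathrm{LrMean}_{L/7}\big((s_{nm}-1)_m\big)$. Here $m$ ranges over the voters comparable to $n$, including $n$. The number $s_{nm}$ is the average ratio of $m$'s absolute gaps to $n$'s, over common pairs that neither ties.
3. It shifts each rescaled ballot by the $\mathrm{LrMean}_{L/7}$ of its average discrepancies with the rescaled ballots that overlap it.
4. It applies $\mathrm{QrMed}_{L/7}$ to each alternative.

Let $\rho=L(H+1)/28>1$ and $\delta=1/(1+\rho)$. Let $H$ voters cast $(0,\delta,1,\dots,1)$. All scale factors are then 1 and all shifts are 0. The $\mathrm{QrMed}_{L/7}$ of $H$ copies of $v\ge0$ is $\min(v,HL/7)$, so each alternative $a\ge3$ receives the score 1.

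Now add a voter who gives the scores $0$ and $1$ to alternatives 1 and 2. The clipping radius in step 2 is $\rho$.

For an old voter, the inputs are $H$ zeros and one value $1/\delta-1=\rho$. Their $\mathrm{QrMed}$ is 0, so nothing is clipped, and
$$s_{\rm old}=\frac{H+1/\delta}{H+1}=1+\frac L{28}.$$
For the new voter, the inputs are $H$ copies of $\delta-1$ and one zero. These inputs and their $\mathrm{QrMed}$ lie in $[-1,0]$, so again nothing is clipped, and
$$s_{\rm new}=\frac{H\delta+1}{H+1}=\delta\,s_{\rm old}.$$
The rescaled ballots agree wherever they overlap, so all shifts vanish. Since $HL/7\ge1+L/28$, each alternative $a\ge3$ now receives $1+L/28$.

Finally, take two product Laplace laws of scale $L/\varepsilon$ whose centers are at $\ell_1$-distance $d$. Their density ratio equals $e^{\varepsilon d/L}$ on an orthant. Here $d\ge(A-2)L/28$, which exceeds $L$ when $A>30$. ∎

## Appendix C. Proof of Theorem 2: Discounted Rescaling

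**Well-definedness.** Consider the breakpoints $1/|\delta_\omega|$ with $\delta_\omega\ne0$. They divide $[0,\infty)$ into intervals, and we include each breakpoint in the interval to its left. The function $\Psi$ is nondecreasing on each bounded interval. On the unbounded one it is at most $0=\Psi(0)$.

Hence $\Psi$ attains its maximum at some $g_0$, and $0\le M=\Psi(g_0)\le\Phi(g_0)$. As $\Phi$ is continuous and $\Phi(0)=0$, there is a least $g^*$ with $\Phi(g^*)=M$.

**Stability.** Use primes for the second input, and put $E=\sum_\omega e_\omega$. We have $|f_\omega(g)-f'_\omega(g)|\le e_\omega$ for all $g$. Taking $t$ large in the definition of $e_\omega$ also gives $|p_\omega K_\omega-p'_\omega K'_\omega|\le e_\omega$.

The gaps are the same in both inputs, so for every $g$,
$$\|f(g)-f'(g)\|_1\le E,\qquad|\Phi(g)-\Phi'(g)|\le E,\qquad|\Psi(g)-\Psi'(g)|\le E .$$
In particular $|M-M'|\le E$. Let $g$ and $g'$ be the two selected gains. Every $f'_\omega$ is nondecreasing, so
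$$\|f'(g)-f'(g')\|_1=|\Phi'(g)-\Phi'(g')|\le|\Phi'(g)-\Phi(g)|+|M-M'|\le2E .$$
Thus $\|f(g)-f'(g')\|_1\le3E$. The signs $\operatorname{sign}(\delta_\omega)$ are common to both outputs, which proves the claim.

**Exactness.** For $g\le K/\Delta$ no gap is truncated, so $\Phi(g)=gG$. Since $K\ge1$, we get
$$M\ge\Psi(1/\Delta)=\Phi(1/\Delta)=G/\Delta .$$
For any $\sigma>0$, the bound $K_\omega\ge K$ and condition (1) give
$$\Psi(1/\sigma)\le\sum_\omega p_\omega\min(|\delta_\omega|/\sigma,1)-K\sum_{\omega:\,|\delta_\omega|>\sigma}p_\omega\le KG/\Delta .$$
So $G/\Delta\le M\le KG/\Delta$, and $g^*=M/G$ lies in $[1/\Delta,K/\Delta]$. At this gain no gap is truncated. ∎

## Appendix D. Proof of Theorem 3 and Its Corollaries

### D.1 Althing Is Proportionally Resilient

Add a voter with ballot $x$ and right $w$, and mark the resulting quantities with primes. Write $\chi_a=1$ if $a\in A_x$ and $\chi_a=0$ otherwise. Then $W'_a=W_a+w\chi_a$ and $T'=T+w|x|$.

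**Lemma 1.** *For every old reference $r$, we have $\|U'^r-U^r\|_1\le12\lambda w|x|$.*

*Proof.* The alignment of a voter depends only on that voter's ballot and on $x_r$. Old items therefore keep their gaps. Insert the new items into the old input with weight zero, which does not change $U^r$.

Fix an ordered pair $(a,b)$ with $W'_aW'_b>0$, as other pairs have no items. Let $K\le K'$ be its old and new caps, and put
$$\eta=1-\frac{W_aW_b}{W'_aW'_b},\qquad \gamma=\lambda w(\chi_a+\chi_b).$$
We have $\eta\le w\chi_a/W'_a+w\chi_b/W'_b$ and $K'=\lambda\min(W'_a,W'_b)$. Hence $\eta K'\le\gamma$. Also $K'-K\le\gamma$.

An old item of this pair has $p'_\omega=(1-\eta)p_\omega$. For every $t\ge0$,
$$-p'_\omega(K'-K)\le p_\omega\min(t,K)-p'_\omega\min(t,K')\le(p_\omega-p'_\omega)K .$$
Thus $e_\omega\le p_\omega\gamma$. The old items of the pair have total weight at most $1/A$, so they contribute at most $\gamma/A$ to $\sum_\omega e_\omega$.

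The new items of the pair have total weight $\eta/A$ and satisfy $e_\omega=p'_\omega K'$. They also contribute at most $\gamma/A$. Summing over all pairs,
$$\sum_\omega e_\omega\le\frac{2\lambda w}{A}\sum_{a,b}(\chi_a+\chi_b)=4\lambda w|x| .$$
Apply Theorem 2(1). Summing coordinates in groups does not increase $\ell_1$-distances, so the lemma follows. ∎

For every profile and every reference,
$$\|U^r\|_1\le\sum_\omega p_\omega K_\omega\le\frac1A\sum_{a,b}\lambda W_a=\lambda T .$$
Let $V$ and $V'$ be the old and new outputs. Then $\|V\|_1\le\lambda T$, and
$$V'-V=\sum_{r\text{ old}}\frac{w_r|x_r|}{T'}\,(U'^r-U^r)+\frac{w|x|}{T'}\,\big(U'^{\,\rm new}-V\big).$$
The first term has norm at most $12\lambda w|x|$ by Lemma 1. The second has norm at most $2\lambda w|x|$. The total is at most $14\lambda w|x|=Lw|x|$, which proves part 1.

### D.2 Althing Recovers Unanimous Preferences

Let $a,b$ be independent uniformly random alternatives. Write $d=|\theta_a-\theta_b|$, $u=u_a$, $D=D(\theta)$ and $\kappa=\kappa(\theta)$.

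**Lemma 2.** *For every $\sigma>0$,*
$$\mathbb E\min(d/\sigma,1)\le4\kappa\,\big(\mathbb P(d>\sigma)+\mathbb E d/D\big).$$

*Proof.* Since $d\le u_a+u_b$, definition (2) gives
$$\mathbb E\min(d/\sigma,1)\le2\,\mathbb E\min(u/\sigma,1)\le2\kappa\,\big(\mathbb P(u>\sigma)+\mathbb Eu/R\big).$$
For each $a$, at least half of the alternatives $b$ lie at the median or on its other side, and these satisfy $d\ge u_a$. Hence $\mathbb P(u>\sigma)\le2\,\mathbb P(d>\sigma)$.

A median minimizes the mean absolute deviation, so $\mathbb Eu\le\mathbb Ed$. Together with $D\le2R$, this gives $\mathbb Eu/R\le2\,\mathbb Ed/D$. ∎

Now take a profile as in part 2. Every ballot is non-constant. This follows from comparability if there are several voters, and a sole voter must score all alternatives.

Fix a reference $r$, whose ballot is a restriction of $s\theta+\tau\mathbf 1$ for some $s>0$. By comparability every voter is aligned. By uniqueness of the alignment, $y_{na}=s\theta_a+\tau$ for all $n$ and all $a$ scored by $n$.

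The items of a pair $(a,b)$ thus have gap $s(\theta_a-\theta_b)$ and total weight $1/A$. Their caps are at least $\lambda\cdot56\kappa/L=4\kappa\ge1$. Lemma 2, applied at $\sigma/s$, is exactly condition (1) with $K=4\kappa$ and $\Delta=sD$. Theorem 2(2) gives
$$U^r_a=g^*s\Big(\theta_a-\frac1A\sum_b\theta_b\Big),\qquad g^*s\ge1/D .$$
The output is a convex combination of such vectors, which proves part 2. ∎

### D.3 The Corollaries

**Corollary 1.** With $w=1/|x|$, part 1 bounds the total influence by $L$. If every alternative has $N$ votes, then $W_a\ge N/A$. So $N\ge56A\kappa/L$ suffices for recovery.

Suppose $\theta$ has no ties, and let $\xi$ be its smallest gap. Counting ranks from the median gives $\sum_au_a\ge\xi(A^2-1)/4$, while $R\le D=\bar s\xi$. Hence
$$56A\kappa\le\frac{56A^2R}{\sum_au_a}\le224\,\bar s\,\frac{A^2}{A^2-1}<300\,\bar s .$$

**Corollary 2.** If a map has $\ell_1$-sensitivity at most $B$, adding independent Laplace noise of scale $B/\varepsilon$ to each coordinate is $\varepsilon$-differentially private [5]. Part 1 gives $B=kL$ and $B=L$ in the two cases. ∎

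## Appendix E. Proof of Theorem 4: The Lower Bound

Translate $\theta$ so that $\mu=0$. Let $\sigma$ attain the maximum in (2). By Appendix F, we may take $\sigma$ to be one of the positive values $u_a$.

**Four alternatives.** Choose $o$ with $\theta_o=0$ and $z$ with $u_z=R$. At least two alternatives have $u_a>0$, so we can choose $q\ne z$ with the smallest positive value of $u$. Then $0<u_q\le\sigma$.

At least $\lceil A/2\rceil\ge3$ alternatives $b$ satisfy $\theta_b\theta_z\le0$. Choose one outside $\{o,q\}$. Then $b\ne z$ and $|\theta_z-\theta_b|\ge R$.

**Two modified preferences.** Let $\theta''$ be $\theta$ with the entries $z$ and $b$ swapped, so that $\kappa(\theta'')=\kappa(\theta)$. Let $\theta'$ be $\theta$ clipped at $\sigma$. Its median is still 0, and its largest deviation is $\sigma$.

To see that $\kappa(\theta')\le\kappa(\theta)$, consider the ratio in (2) at a level $t$. If $t\ge\sigma$, the ratio for $\theta'$ is at most 1. If $t<\sigma$, the numerator and the counting term are the same as for $\theta$. The remaining term of the denominator becomes $\sum_a\min(u_a/\sigma,1)\ge\sum_au_a/R$, so the ratio does not increase.

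**Three profiles.** For each $a\notin\{o,q\}$, let $P$ contain $N$ copies of the restriction of $\theta$ to $\{o,q,a\}$. Define $P'$ and $P''$ in the same way from $\theta'$ and $\theta''$. The three preferences agree on $o$ and $q$ and separate them, so the profiles are comparable. By recovery,
$$V(P)=g\theta+c\mathbf 1,\qquad V(P')=g'\theta'+c'\mathbf 1,\qquad V(P'')=g''\theta''+c''\mathbf 1,$$
with $g,g''>0$ and $g'\ge1/D(\theta')\ge1/(2\sigma)$. Replacing one ballot of length 3 by another changes the output by at most $6L$ in $\ell_1$-norm.

**The swap.** The profiles $P$ and $P''$ differ in $2N$ ballots. Comparing $V_z-V_b$ on them gives
$$gR\le(g+g'')\,|\theta_z-\theta_b|\le\|V(P)-V(P'')\|_1\le12LN .\tag{3}$$

**The clipping.** Let $m=\#\{a:u_a>\sigma\}$. The profiles $P$ and $P'$ differ in $mN$ ballots. Since 0 is a median of $\theta'$, adding a constant cannot decrease $\|g'\theta'\|_1$. Therefore
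$$\begin{aligned}
\frac12\sum_a\min(u_a/\sigma,1)&\le g'\|\theta'\|_1\le\|g'\theta'+(c'-c)\mathbf 1\|_1\\
&\le\|V(P')-V(P)\|_1+g\|\theta\|_1\\
&\le6LNm+12LN\sum_au_a/R ,
\end{aligned}$$
where the last line uses (3). By the choice of $\sigma$, this implies $\kappa(\theta)\le24LN$. ∎

## Appendix F. The Condition Number

**General bounds.** The ratio in (2) equals 1 at $\sigma=R$. It is less than 1 when $\sigma$ is below the smallest positive $u_a$. From each positive value of $u$ up to but excluding the next, and on $[R,\infty)$, the denominator is constant and the numerator is nonincreasing.

The maximum is therefore attained at some $\sigma=u_a>0$, and $\kappa\ge1$. The numerator is at most $A$, and the denominator is at least $\sum_au_a/R\ge1$. This gives $\kappa\le AR/\sum_au_a\le A$.

**Evenly spaced preferences.** Here $R=\lfloor A/2\rfloor$ and $\sum_au_a=\lfloor A^2/4\rfloor\ge AR/2$. So $\kappa\le2$.

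**One outlier.** For $\theta=(1,\dots,A-1,A^2)$, take $\sigma=A$. The numerator is $\Theta(A)$ and the denominator is $\Theta(1)$. With $\kappa\le A$, this gives $\kappa=\Theta(A)$.

**Power laws.** For the entries $0$ and $\pm j^{-\beta}$, we have $\mu=0$ and $R=1$. Evaluating (2) at $\sigma=j^{-\beta}$ gives
$$\kappa=\max_{1\le j\le J}\ \frac{j+j^\beta\sum_{j<i\le J}i^{-\beta}}{j-1+\sum_{i\le J}i^{-\beta}} .$$

- If $0<\beta<1$, the ratio is of order $j^\beta J^{1-\beta}/(j+J^{1-\beta})$. This is largest when $j$ is of order $J^{1-\beta}$, where it is of order $J^{\beta(1-\beta)}$.
- If $\beta=1$, the ratio is at most $1+\log J$. It is of order $\log J$ when $j$ is of order $\log J$.
- If $\beta>1$, the numerator is $O(j)$ and the denominator is at least $j$, so $\kappa=O(1)$. ∎
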